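# SafePoint: Differentially Private Aggregation Without a Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private aggregators usually receive points that are close in a given metric, and add noise shaped by that metric. We study aggregation when no metric is given. Each of $n$ records is an arbitrary convex subset of the unit ball of $\mathbb R^d$, such as a confidence region, and records agree when they intersect.

We prove a private Helly-type theorem. If every $k$ of the sets have a common point, then an $(\varepsilon,\delta)$-differentially private algorithm finds one point that lies, up to a small slack, in the convex hull of *every* $\tilde O\big(n/k+\sqrt{d\log(1/\delta)}/\varepsilon\big)$ of them. If all but $s$ of the sets share a point, the first term can be replaced by $2s$. Each term is optimal up to logarithmic factors, whereas the exponential mechanism pays linearly in $d$. In particular, about $\sqrt d$ confidence regions of unrelated shapes can be merged into a private estimate that is accurate in all seminorms simultaneously.

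## 1 Introduction

A standard route to differential privacy (DP) [DMNS06] is to split the data into parts, analyze each part without privacy, and aggregate the answers privately [NRS07]. Its cost is the number of answers that the aggregator needs.

The FriendlyCore framework of Tsfadia, Cohen, Kaplan, Mansour and Stemmer [TCKMS22] lets the designer of an aggregator assume that the answers agree. The designer still has to turn agreeing answers into a private one. For points in a small Euclidean ball, a noisy average does this with about $\sqrt d$ answers. That solution relies on knowing the shape of the agreement, since the noise must have the same shape.

Often the shape depends on the data and varies between parts. One hospital may determine certain combinations of regression coefficients precisely and say little about the rest, while another determines different combinations. Each can report a region of plausible parameters, and the regions agree only in that they overlap. For arbitrary overlapping regions, the best bound we are aware of comes from the exponential mechanism [MT07] and is linear in $d$.

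In this paper we show that overlap alone gives the Euclidean rate $\sqrt d$. The regions may have unrelated shapes, and it is enough that they overlap in groups of polylogarithmic size.

### 1.1 Our Framework

A database is a sequence $\mathcal D=(K_1,\dots,K_n)$ of nonempty compact convex subsets of the Euclidean unit ball $\mathbb B\subset\mathbb R^d$. For a convex set $G$, let
$$G^{\eta,r}=G+\eta(G-G)+r\mathbb B .$$
In every direction, this extends $G$ by an $\eta$ fraction of its own width, plus $r$. Our bounds are polylogarithmic in $1/r$, so $r$ plays the role of numerical precision.

**Definition 1.1 (safe point).** A point $y$ is *$(t,\eta,r)$-safe* for $\mathcal D$ if $y\in G^{\eta,r}$ for every convex set $G$ that contains at least $t$ members of $\mathcal D$.

Namely, $y$ approximately satisfies every convex constraint that $t$ records vouch for. The algorithm is not told which of these constraints matter.

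**Example 1.2 (points in a normed space).** Let $K_i$ be the ball of radius $R$ around $x_i$ in some norm. If $t$ of the $x_i$ are within $R$ of a point $\theta$, then a safe point is within $(2+4\eta)R$ of $\theta$, up to the precision $r$.

In the following statements $\eta$ is a constant, and $\tilde O$ hides polylogarithmic factors in $d$, $1/r$ and the inverse failure probability. Privacy holds for all inputs.

**Theorem 1.3 (local agreement, informal).** *There is an $(\varepsilon,\delta)$-DP algorithm that, whenever every $k$ members of $\mathcal D$ have a common point, outputs a $(t,\eta,r)$-safe point with*
$$t=\tilde O\Big(\frac nk+\frac{\sqrt{d\log(1/\delta)}}{\varepsilon}\Big).$$

Helly's theorem needs $k=d+1$ to produce a common point. Theorem 1.3 is meaningful already for polylogarithmic $k$, where no point need lie in more than $k$ members.

**Theorem 1.4 (outliers, informal).** *If some point lies in all but $s$ members of $\mathcal D$, the same holds with $t=2s+\tilde O\big(\sqrt{d\log(1/\delta)}/\varepsilon\big)$.*

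Section 6 shows that each term is necessary. It also shows that the cost becomes linear in $d$ if we ask for a point near one of the sets themselves, drop the overlap assumption, or set $\eta=0$ in Theorem 1.3.

The proof has three parts.

1. **A hidden geometry.** We attach an ellipsoid to each set and take a stable matrix median of these ellipsoids. The median is small enough that its Gaussian noise fits inside the Minkowski average of the sets. It is also large enough that the points near most of the sets form a region of small Gaussian width. It is never released.
2. **Averaging.** Noisy proximal steps in this geometry find a point near most of the sets. A noisy average of its projections then lands in the slightly enlarged Minkowski average. This step needs a common point.
3. **Creating a common point.** We average the *sets of safe points of random subsamples*. Polynomial extrapolation shows that local agreement forces almost all of these sets to share a point.

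### 1.2 Example Applications

#### 1.2.1 Merging Confidence Regions

Suppose each party reports a confidence region for a parameter $\theta$, and at most $s$ reports are wrong. A safe point estimates every linear functional of $\theta$ about as well as the $t$-th best report *for that functional*. The same holds for every seminorm, including ones chosen after the output is published (Section 5.1).

#### 1.2.2 Sample and Aggregate for an Unknown Loss

The set of acceptable answers often depends on the unknown distribution, as it does for prediction error in regression. Suppose that this set is convex, and that $m$ samples yield a confidence region inside it. Then $\tilde O(m\sqrt{d\log(1/\delta)}/\varepsilon)$ samples yield a private answer in its slight enlargement (Section 5.2).

### 1.3 Related Work

The closest works are [TCKMS22] and the related framework of [AL22]. Both rely on a noise mechanism designed for the metric at hand. Private estimation and optimization in a given norm are studied in [HT10, AFKT21, GLLST23, NT24], and the Euclidean geometric median in [HSU24]. Covariance-aware estimators [BGSUZ21, BHS23] adapt to one unknown ellipsoid. We borrow from them the idea of drawing noise from a stable but unreleased covariance.

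Private center points, convex hull points and linear feasibility are studied in [BMNS19, KSS20, KMST20], at a cost at least linear in $d$. Definition 1.1 is a version, for sets, of the safe area used in Byzantine agreement [MH13]. The dimension-free Helly theorem of [ABMT20] is non-private and gives distance $O(1/\sqrt k)$ to every set. We obtain much finer precision by passing to enlarged convex hulls.

Several tools come from earlier work. Proximal steps with decreasing noise are the iterative localization of [FKT20]. Controlling the effect of noise by Gaussian width appears in [NTZ13, TTZ14]. Our matrix median is a fixed point of the kind studied in [LP12], and our last averaging step is a Weiszfeld iteration. The $\sqrt d$ lower bound is a standard fingerprinting argument [BUV14, SU16]; a bound of this type for Euclidean averaging is in [PTU24].

## 2 Preliminaries

### 2.1 Notation

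We write $|v|$ for the Euclidean norm, and $|v|_X=\sqrt{v^\top X^{-1}v}$ for $X\succ0$. A symmetric convex body $T$ defines a norm $\|\cdot\|_T$, with dual $\|u\|_T^*=\max_{x\in T}\langle u,x\rangle$. The letter $Z$ denotes a standard Gaussian vector.

For a finitely supported distribution $P$ over convex sets, the *Minkowski average* is $M(P)=\sum_K P(K)\,K$. A *$p$-subsample* of a database keeps each member independently with probability $p$. We regard $0$ as a common point of the empty subsample.

### 2.2 Differential Privacy

Two databases are *neighboring* if one results from the other by deleting a member. An algorithm $\mathsf A$ is *$(\varepsilon,\delta)$-DP* if $\Pr[\mathsf A(\mathcal D)\in E]\le e^\varepsilon\Pr[\mathsf A(\mathcal D')\in E]+\delta$ for all neighbors and all events $E$. We write $D_\alpha$ for the Rényi divergence of order $\alpha$.

**Fact 2.1 ([Mir17]).** Uniform bounds on $D_\alpha$ add up under adaptive composition and survive post-processing. If $D_\alpha(Q\|Q')\le x$, then $Q(E)\le e^{x+\ln(1/\delta)/(\alpha-1)}Q'(E)+\delta$. Also, $Q(E)^2\le e^{D_2(Q\|Q')}Q'(E)$.

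**Fact 2.2.** Let $e^{-\tau}X\preceq X'\preceq e^\tau X$, $\alpha\ge2$ and $\alpha\tau\le1/5$. Then
$$D_\alpha\big(\mathcal N(c,X)\,\|\,\mathcal N(c',X')\big)\le\alpha|c-c'|_X^2+4\alpha d\tau^2 .$$

*Proof.* Take $X=I$. Let $1+e_i$ be the eigenvalues of $X'$, so $|e_i|\le2\tau$ and $X_\alpha:=I+\alpha(X'-I)\succeq I/2$. Evaluating the Gaussian integral, the divergence equals
$$\frac\alpha2|c-c'|^2_{X_\alpha}+\frac1{2(\alpha-1)}\sum_i\big(\alpha\ln(1+e_i)-\ln(1+\alpha e_i)\big).$$
Each summand is at most $\alpha^2e_i^2$, since $x-x^2\le\ln(1+x)\le x$ for $|x|\le1/2$. ∎

### 2.3 Other Facts

**Fact 2.3.** Let $q$ be a seminorm with $\mathrm E\,q(Z)^2\le m^2$. Then $q(v)\le m|v|$ for all $v$, and
$$\Pr\big[q(Z)>m\big(1+\sqrt{2\ln(1/\beta)}\big)\big]\le\beta .$$
Moreover, $\mathrm E\,q(\Sigma^{1/2}Z)^2$ is monotone in $\Sigma\succeq0$.

The first and last statements follow from Jensen's inequality. The tail bound is Gaussian concentration.

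**Fact 2.4 (the $\ell$-position; [FT79], [Pis89, Chapters 2–3]).** There is a universal constant $C_0\ge20$ such that the following holds with $L=C_0\ln(2d)$. For every symmetric convex body $T\subset\mathbb R^d$ there is $\Sigma\succ0$ with
$$\mathrm E\|\Sigma^{1/2}Z\|_T^2\le1\qquad\text{and}\qquad\mathrm E\big(\|\Sigma^{-1/2}Z\|_T^*\big)^2\le(Ld)^2 .$$

Both inequalities are preserved by an invertible change of coordinates $(T,\Sigma)\mapsto(UT,U\Sigma U^\top)$.

**Fact 2.5 ([KA80]).** For $\gamma\in[0,1]$, the following operations on positive definite matrices are monotone in both arguments:
$$X:\Sigma=(X^{-1}+\Sigma^{-1})^{-1},\qquad X\#_\gamma\Sigma=X^{1/2}(X^{-1/2}\Sigma X^{-1/2})^\gamma X^{1/2}.$$

## 3 Averaging Convex Bodies

For $a\in(0,1)$, let $\mathcal K_a$ be the family of compact convex subsets of $2\mathbb B$ that contain a ball of radius $a$. In this section the input is a finitely supported distribution $P$ over $\mathcal K_a$.

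**Theorem 3.1.** *For $a,\eta,\beta\in(0,1)$ there are an algorithm $\mathsf{BodyAvg}$ and a number $\Gamma=O\big(\ln^4(4d/(a\eta\beta))\cdot\sqrt d/\eta\big)$ with the following properties.*

1. *Stability: If $P,P'$ are at total variation distance at most $p$, $\alpha\ge2$, and $\alpha\Gamma p\le2\sqrt d$, then*
$$D_\alpha\big(\mathsf{BodyAvg}(P)\,\|\,\mathsf{BodyAvg}(P')\big)\le\alpha(\Gamma p)^2 .$$
2. *Utility: If the bodies in the support of $P$ have a common point, then with probability at least $1-\beta$ the output lies in $M+\eta(M-M)$, where $M=M(P)$.*

We prove stability here, and utility in Appendix A.1.

### 3.1 A Median of Ellipsoids

For each $K\in\mathcal K_a$, fix a matrix $\Sigma_K$ given by Fact 2.4 for $T_K=K-K$. Since $2a\mathbb B\subseteq T_K\subseteq4\mathbb B$, we have $\operatorname{tr}\Sigma_K\le16$ and $\operatorname{tr}\Sigma_K^{-1}\le(Ld/(2a))^2$. Hence every $\Sigma_K$ belongs to
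$$\mathcal C=\{X:(16/\Lambda)I\preceq X\preceq16I\},\qquad\Lambda=(2Ld/a)^2 .$$
Let $\gamma=\ln(3/2)/\ln\Lambda$, and define
$$\mu(X,\Sigma)=(X:\Sigma)+\tfrac12X\#_\gamma\Sigma,\qquad\Phi_P(X)=\mathrm E_{K\sim P}\,\mu(X,\Sigma_K).$$
The first term of $\mu$ makes a fixed point behave like a median. The second term makes it stable.

**Lemma 3.2.** *The map $\Phi_P$ has a fixed point $X\in\mathcal C$, and every such fixed point satisfies the following.*

1. *Balance: With $S_K=X^{-1/2}\Sigma_KX^{-1/2}$,*
$$\tfrac14I\preceq\mathrm E_K\big[S_K(I+S_K)^{-1}\big]\preceq\tfrac23I .$$
2. *Stability: If $P'$ is within total variation $p\le1/9$ of $P$, and $X'\in\mathcal C$ is a fixed point of $\Phi_{P'}$, then $e^{-\tau}X\preceq X'\preceq e^\tau X$ for $\tau=23p\ln\Lambda$.*

*Proof.* The function $\mu$ is monotone and $\mu(Y,Y)=Y$. So $\Phi_P$ maps $\mathcal C$ into itself, and Brouwer's theorem gives a fixed point.

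For $Y,\Sigma\in\mathcal C$, the spectrum of $Y^{-1/2}\Sigma Y^{-1/2}$ lies in $[1/\Lambda,\Lambda]$. Therefore
$$\tfrac23Y\preceq Y\#_\gamma\Sigma\preceq\tfrac32Y,\qquad\tfrac13Y\preceq\mu(Y,\Sigma)\preceq\tfrac74Y. \tag{1}$$
The fixed point equation reads $\mathrm E_K[S_K(I+S_K)^{-1}]=I-\frac12\mathrm E_KS_K^\gamma$, which gives balance.

For stability, let $\kappa$ be minimal with $X'\preceq\kappa X$, and suppose $\kappa>1$. By monotonicity and (1),
$$\mu(\kappa X,\Sigma_K)\preceq\kappa(X:\Sigma_K)+\tfrac12\kappa^{1-\gamma}X\#_\gamma\Sigma_K\preceq\kappa\Big(\mu(X,\Sigma_K)-\tfrac13(1-\kappa^{-\gamma})X\Big).$$
By (1), replacing $P'$ with $P$ changes the value at $X'$ by at most $\frac32pX'$. Thus
$$X'=\Phi_{P'}(X')\preceq\Phi_P(\kappa X)+\tfrac32p\kappa X\preceq\kappa\Big(1-\tfrac13(1-\kappa^{-\gamma})+\tfrac32p\Big)X .$$
Minimality of $\kappa$ gives $1-\kappa^{-\gamma}\le4.5p\le1/2$. Hence $\ln\kappa\le9p/\gamma\le\tau$. The other direction is symmetric. ∎

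### 3.2 Soft Distances

Let $X$ be the fixed point for $P$, and let $\rho=L\sqrt d$. Write $\Pi_K(c)$ for the point of $K$ nearest to $c$ in $|\cdot|_X$. Define
$$\varphi_K(c)=\sqrt{\rho^2+|c-\Pi_K(c)|_X^2},\qquad F=\mathrm E_K\varphi_K,\qquad\Psi=\mathrm E_K\frac\rho{\varphi_K},$$
$$v(c)=X\nabla F(c)=\mathrm E_K\frac{c-\Pi_K(c)}{\varphi_K(c)} .$$
The function $F$ is convex, differentiable, and $1$-Lipschitz in $|\cdot|_X$. It is at least $\rho$, with equality at a common point of the bodies.

**Lemma 3.3.** *In the setting of Lemma 3.2(2), suppose $\tau\le1/10$, and let $v',\Psi'$ be defined from $P',X'$. Then for every $c$,*
$$|v(c)-v'(c)|_X\le6\tau\qquad\text{and}\qquad|\Psi(c)-\Psi'(c)|\le4\tau .$$

*Proof.* Take $X=I$ and fix $K$. Let $w,w'$ be the projections of $c$ in the two geometries. The vectors $u=c-w$ and $u'=X'^{-1}(c-w')$ are outer normals of $K$ at $w$ and $w'$, so $\langle u-u',w-w'\rangle\ge0$. Since $w-w'=(X'-I)u'-(u-u')$, we get
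$$|u-u'|\le(e^\tau-1)|u'| .$$
Now $\varphi_K=|(\rho,u)|$, and $\varphi_K'$ is within a factor $e^{\tau/2}$ of $|(\rho,u')|$. Using $\big|x/|x|-x'/|x'|\big|\le2|x-x'|/|x'|$,
$$\Big|\frac{(\rho,u)}{\varphi_K}-\frac{(\rho,u')}{\varphi_K'}\Big|\le2(e^\tau-1)+(e^{\tau/2}-1)\le3\tau .$$
The first of these two vectors has length $1$, so changing $P$ to $P'$ moves its mean by at most $2p\le\tau$. Hence $|(\Psi,\nabla F)-(\Psi',\nabla F')|\le4\tau$. Finally, $|v'-\nabla F'|\le(e^\tau-1)e^{\tau/2}\le2\tau$. ∎

### 3.3 The Algorithm

Let $\omega=1+\sqrt{2\ln(3/\beta)}$ and $\sigma_j=2^{-j}\Lambda$. Let $J$ be the least integer with $\sigma_J\le\eta/(20L\omega)$, and put
$$b=100(J+L^2)\,\omega\sqrt d/\eta,\qquad\Gamma=530\,b\sqrt{J+1}\,\ln\Lambda .$$

> **Algorithm 3.4 ($\mathsf{BodyAvg}$).**
>
> Input: A distribution $P$ over $\mathcal K_a$, and parameters $a,\eta,\beta$.
>
> Operation:
>
> 1. Compute the fixed point $X$ of $\Phi_P$. Let $y_0=0$, and draw independent $Z_1,\dots,Z_{J+1}$.
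> 2. For $j=1,\dots,J$:
>    - Let $c_j=\arg\min_c\big\{b\sigma_{j-1}F(c)+\frac12|c-y_{j-1}|_X^2\big\}$.
>    - Let $y_j=c_j+\sigma_jX^{1/2}Z_j$.
> 3. Let $c_{J+1}=y_J-\rho\,v(y_J)/\max\{\Psi(y_J),1/2\}$.
> 4. Output $y_{J+1}=c_{J+1}+\sigma_{J+1}X^{1/2}Z_{J+1}$.

*Proof of Theorem 3.1 (stability).* Let $\tau=23p\ln\Lambda$. The assumptions give $\alpha\tau\le1/5$ and $\tau\le1/10$. Take $X=I$, and condition both executions on the same $y_1,\dots,y_{j-1}$. We claim that
$$|c_j-c_j'|\le23\tau b\sigma_j .$$

For $j\le J$, optimality gives $c_j=y_{j-1}-2b\sigma_jv(c_j)$, and likewise for $c_j'$. Hence
$$c_j-c_j'+2b\sigma_j\big(v(c_j)-v(c_j')\big)=2b\sigma_j\big(v'(c_j')-v(c_j')\big).$$
Take the inner product with $c_j-c_j'$. Since $v=\nabla F$ is monotone, Lemma 3.3 yields $|c_j-c_j'|\le12\tau b\sigma_j$.

For $j=J+1$, Lemma 3.3 and $|v|\le1$ give $|c_j-c_j'|\le\rho(2\cdot6\tau+4\cdot4\tau)=28\rho\tau$. The claim follows because $\sigma_{J+1}>\eta/(80L\omega)$.

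By Fact 2.2, each round has divergence at most $\alpha(23\tau b)^2+4\alpha d\tau^2\le530\alpha(\tau b)^2$. The sum over $J+1$ rounds is at most $\alpha(\Gamma p)^2$. ∎

## 4 From Averages to Safe Points

Fix $\eta,r,\beta\in(0,1)$, $\varepsilon\in(0,1]$ and $\delta\in[e^{-d},1/2]$. (For smaller $\delta$, the rate $\sqrt{d\ln(1/\delta)}$ is no longer sublinear in $d$.) Let
$$\ell=\ln\frac{4d}{\eta r\beta},\qquad\Delta=\frac{C\,\ell^5\sqrt{d\ln(1/\delta)}}{\eta\,\varepsilon},$$
where $C$ is a large universal constant.

We run $\mathsf{BodyAvg}$ with parameters $a=r/5$, $\eta_0=\eta/3$ and $\beta_0=\beta^2/2$. With the resulting $\Gamma$, let
$$p_0=\frac\varepsilon{\Gamma\sqrt{8\ln(1/\delta)}},\qquad\xi=\min\Big\{\frac a6,\frac1{2\Gamma}\Big\},\qquad\lambda=\ln\frac1\xi .$$
Then $\lambda=O(\ell)$, $1/p_0=O(\Delta/\ell)$, and $6\lambda/p_0\le\Delta$.

> **Algorithm 4.1 ($\mathsf{SafePoint}$).**
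>
> Input: A database $\mathcal D$, a rate $p\in(0,p_0]$, and a threshold $h>0$.
>
> Operation:
>
> 1. For every sub-database $\mathcal S$:
>    - Let $Q(\mathcal S)$ be the set of points of $\mathbb B$ that are $(h,\eta_0,a)$-safe for $\mathcal S$.
>    - Let $V(\mathcal S)=Q(\mathcal S)+a\mathbb B$, or $V(\mathcal S)=a\mathbb B$ if $Q(\mathcal S)$ is empty.
> 2. Let $P$ be the distribution of $V(\mathcal S)$ for a $p$-subsample $\mathcal S$ of $\mathcal D$.
> 3. Output $\mathsf{BodyAvg}(P,a,\eta_0,\beta_0)$.

In Definition 1.1 it suffices to let $G$ range over convex hulls of unions of members. So $Q(\mathcal S)$ is compact and convex, and $V(\mathcal S)\in\mathcal K_a$.

**Claim 4.2 (Privacy of $\mathsf{SafePoint}$).** *$\mathsf{SafePoint}(\cdot,p,h)$ is $(\varepsilon,\delta)$-DP.*

*Proof.* A given member is sampled with probability $p$. So neighboring databases yield distributions at total variation distance at most $p$. Let $\alpha=1+2\ln(1/\delta)/\varepsilon$, which lies in $[2,\,4\ln(1/\delta)/\varepsilon]$. Then $\alpha\Gamma p\le\sqrt{2\ln(1/\delta)}\le2\sqrt d$ and $\alpha(\Gamma p)^2\le\varepsilon/2$. Apply Theorem 3.1 and Fact 2.1. ∎

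**Lemma 4.3 (Utility of $\mathsf{SafePoint}$).** *Suppose some fixed $\theta\in\mathbb B$ is $(h,\eta_0,a)$-safe for a $p$-subsample with probability at least $1-\xi$. Then, with probability at least $1-\beta$, the output is $(t,\eta,r)$-safe for $\mathcal D$, where $t=(\sqrt h+\sqrt{2\lambda})^2/p$.*

*Proof.* Let $V^*(\mathcal S)=V(\mathcal S)$ if $\theta\in Q(\mathcal S)$, and $V^*(\mathcal S)=\theta+a\mathbb B$ otherwise. Let $P^*$ be its distribution and $M^*=M(P^*)$.

All bodies of $P^*$ contain $\theta$. So $\mathsf{BodyAvg}(P^*)$ falls outside $M^*+\eta_0(M^*-M^*)$ with probability at most $\beta_0$. The distributions $P,P^*$ are within total variation $\xi$, so the two outputs have $D_2\le1/2$. By Fact 2.1, the actual output falls outside this set with probability at most $(e^{1/2}\beta_0)^{1/2}\le\beta$.

It remains to show that every point of this set is safe. Let $G\subseteq\mathbb B$ be convex and contain at least $t$ members. The number of these members in $\mathcal S$ is binomial with some mean $m\ge tp$. By Chernoff's bound, it is below $h$ with probability at most
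$$e^{-(m-h)^2/(2m)}\le e^{-(\sqrt m-\sqrt h)^2/2}\le\xi .$$
Hence $V^*(\mathcal S)\subseteq G^{\eta_0,2a}$ except with probability $2\xi$. In every case $V^*(\mathcal S)\subseteq G+3\mathbb B$. Averaging gives
$$M^*\subseteq G^{\eta_0,\,2a+6\xi}\subseteq G^{\eta_0,3a}.$$
It follows that $M^*-M^*\subseteq(1+2\eta_0)(G-G)+6a\mathbb B$. Since $\eta_0\le1/3$,
$$M^*+\eta_0(M^*-M^*)\subseteq G^{3\eta_0,5a}=G^{\eta,r}.\qquad∎$$

### 4.1 Paradigm for Outliers

**Theorem 4.4.** *For every $s\ge0$ there is an $(\varepsilon,\delta)$-DP algorithm with the following guarantee. If some point of $\mathbb B$ lies in all but at most $s$ members of $\mathcal D$, then with probability at least $1-\beta$ the output is $(t,\eta,r)$-safe, where*
$$t=(\sqrt s+\sqrt\Delta)^2\le2s+2\Delta .$$

*Proof.* Run $\mathsf{SafePoint}$ with $p=p_0$ and $h=(\sqrt{sp}+\sqrt\lambda)^2$. Let $\theta$ be the assumed point. By Bernstein's inequality, with probability at least $1-\xi$ fewer than $h$ members of the subsample miss $\theta$. In that case every set containing at least $h$ of its members contains $\theta$. Lemma 4.3 applies, and its threshold is
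$$\big(\sqrt s+(1+\sqrt2)\sqrt{\lambda/p_0}\big)^2\le(\sqrt s+\sqrt\Delta)^2 .\qquad∎$$

### 4.2 Paradigm for Local Agreement

**Theorem 4.5.** *For every $\pi\in(0,1]$ there is an $(\varepsilon,\delta)$-DP algorithm with the following guarantee. If a $\pi$-subsample of $\mathcal D$ has a common point with probability at least $1/2$, then with probability at least $1-\beta$ the output is $(t,\eta,r)$-safe, where*
$$t=O\Big(\frac{\ell^3}{\eta\pi}+\frac{\ell^2\Delta}\eta\Big).$$

Suppose $\mathcal D$ has at most $n$ members, $k\le n$, and any $k$ or fewer members intersect. By Markov's inequality, the hypothesis holds for $\pi=k/(2n)$. This gives Theorem 1.3.

Different subsamples may have very different common points. The next lemma, proven in Appendix A.2, shows that the mean of these points is nevertheless safe for almost every subsample.

**Lemma 4.6.** *Let $N=\lceil\log_4(8/\xi^3)\rceil$ and $h=10N^2\ln(2/\xi)/\eta_0$. Suppose a $p$-subsample has a common point with probability at least $1/2$. Then some fixed $\theta\in\mathbb B$ is $(h,\eta_0,a)$-safe for a $p$-subsample with probability at least $1-\xi$.*

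*Proof of Theorem 4.5.* Run $\mathsf{SafePoint}$ with $p=\min\{\pi,p_0\}$ and the threshold $h=O(\ell^3/\eta)$ of Lemma 4.6. Lowering the sampling rate cannot decrease the probability of a common point. So Lemmas 4.6 and 4.3 apply, and give $t=O(h/p)$. ∎

### 4.3 Comparison Between the Paradigms

A database with $s\ge1$ outliers satisfies the hypothesis of Theorem 4.5 with $\pi=1/(2s)$. So for constant $\eta$, that theorem implies Theorem 4.4 up to logarithmic factors.

Local agreement is a much weaker assumption. In the standard simplex, any $k$ of the $d$ sets $\{x:x_j\ge1/k\}$ intersect, yet no point lies in $k+1$ of them. The advantage of Theorem 4.4 is its sharp leading term: $t=(1+o(1))s$ when $s\gg\Delta$.

### 4.4 Computational Efficiency

Our results concern sample complexity. As written, $\mathsf{SafePoint}$ averages over all subsamples and takes exponential time.

## 5 Applications

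### 5.1 Merging Confidence Regions

**Corollary 5.1.** *Suppose $\theta\in\mathbb B$ lies in all but $s$ members of $\mathcal D$, and let $t=\lceil(\sqrt s+\sqrt\Delta)^2\rceil\le n$. With probability at least $1-\beta$, the output $y$ of Theorem 4.4 satisfies*
$$\|y-\theta\|\le(1+2\eta)R+r$$
*simultaneously for all seminorms with $\|\cdot\|\le|\cdot|$. Here $R$ is the $t$-th smallest of the numbers $\max_{x\in K_i}\|x-\theta\|$.*

*Proof.* Apply Definition 1.1 to $G=\{x:\|x-\theta\|\le R\}$. ∎

The condition $\|\cdot\|\le|\cdot|$ only fixes a scale. If $s\le0.49n$ and $n$ is a large enough multiple of $\Delta$, then $t\le n-s$. In that case $R$ is at most the largest diameter of a correct report, so almost half of the reports may be adversarial.

### 5.2 Sample and Aggregate for an Unknown Loss

**Corollary 5.2.** *Consider a procedure that maps $m$ samples to a nonempty compact convex set $K\subseteq\mathbb B$. There is an algorithm on $m\lceil5\Delta\rceil$ samples that is $(2\varepsilon,4\delta)$-DP under replacement of one sample and has the following guarantee. Suppose the samples are i.i.d., and there are a point $\theta$ and a convex set $G$ with*
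$$\Pr[\theta\in K]\ge0.9\qquad\text{and}\qquad\Pr[K\subseteq G]\ge0.9 .$$
*Then the output lies in $G^{\eta,r}$ with probability at least $1-3\beta$. The algorithm does not depend on $\theta$ or $G$.*

*Proof.* Apply the procedure to $n=\lceil5\Delta\rceil$ disjoint batches, and use Theorem 4.4 with $s=n/5$. Then $t\le0.8n$. Replacing a sample amounts to one deletion and one insertion, which gives privacy. By Hoeffding's inequality, except with probability $2e^{-n/50}\le2\beta$, at least $0.8n$ of the sets contain $\theta$ and at least $0.8n$ lie in $G$. ∎

## 6 Lower Bounds

The term $\sqrt{d\ln(1/\delta)}/\varepsilon$ is needed even under perfect agreement. The proof is in Appendix A.3.

**Theorem 6.1.** *There is $c>0$ such that the following holds for large $d$, $\varepsilon\le1$ and $e^{-cd}\le\delta\le(\varepsilon/d)^8$. Suppose an $(\varepsilon,\delta)$-DP algorithm outputs a $(t,1,1/104)$-safe point with probability at least $0.99$ on every database of $t$ members with a common point. Then $t=\Omega\big(\sqrt{d\ln(1/\delta)}/\varepsilon\big)$.*

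Padding with copies of $\mathbb B$ extends the bound to larger databases. The terms $n/k$ and $s$ are needed even without privacy.

**Claim 6.2.** *Let $k\le d$, $k<n$ and $r<1/k$. There is a database of $n$ members, every $k$ of which intersect, that has no $(\lfloor n/(k+1)\rfloor,\eta,r)$-safe point. For $1\le s\le n/2$, there is one with $s$ outliers and no $(s,\eta,r)$-safe point.*

*Proof.* Take the $k+1$ facets of a regular $k$-simplex centered at $0$ with unit-length vertices. Repeat each $\lfloor n/(k+1)\rfloor$ times and pad with $\mathbb B$. Any $k$ facets share a vertex. A safe point must be within $r$ of the affine hull of every facet, which is impossible because the inradius is $1/k$. For the second statement use $k=1$ and $s$ repetitions. ∎

Finally, each relaxation in our framework is needed to get below a linear dependence on $d$.

**Claim 6.3.** *Let $\varepsilon\le1$, $\delta\le1/(10d)$ and $r\le d^{-3/2}/20$. Consider $(\varepsilon,\delta)$-DP algorithms that succeed with probability at least $1/2$ on every input of the stated kind.*

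1. *Given $d$ sets with a common point, none outputs a point of $\bigcup_iK_i^{\eta,r}$.*
2. *Given $n$ arbitrary sets, outputting an $(n,\eta,r)$-safe point requires $n\ge d/18$.*
3. *Given $n$ sets, every $k\le d$ of which intersect, outputting an $(n,0,r)$-safe point requires $n\ge d/(18k)$.*

*Proof.* For (1), let $\theta$ be uniform in $[-d^{-1/2},d^{-1/2}]^d$ and $K_i=\{x\in\mathbb B:x_i=\theta_i\}$. Once $K_i$ is deleted, the output is independent of $\theta_i$. So
$$\Pr[|y_i-\theta_i|\le r]\le er\sqrt d+\delta<1/(4d),$$
and a union bound finishes the proof.

For (2) and (3), draw $j_1,\dots,j_n$ independently and uniformly from $[d]$. Let $K_i$ be the part of the standard simplex where $x_{j_i}\ge1/k$, taking $k=1$ for (2). Normalize the positive part of the output to a probability vector $\hat y$, chosen arbitrarily if that part is zero.

A successful output is within $\ell_1$ distance $r\sqrt d\le1/(2k)$ of a vector $x$ of the following kind. In (3), $x$ is a probability vector with mass at least $1/k$ on $\{j_1,\dots,j_n\}$. In (2), $x$ is supported on these coordinates and sums to $1$. In both cases $\sum_i\hat y_{j_i}\ge1/(3k)$.

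Deleting $K_i$ shows that $\mathrm E\,\hat y_{j_i}\le e/d+\delta\le3/d$. Hence $1/(6k)\le3n/d$. ∎

## 7 Conclusion

Private aggregation at the rate $\sqrt d$ requires neither a known metric nor inputs of a common shape. It is enough that convex inputs overlap in small groups, and a single output then approximately satisfies all convex constraints that enough inputs support.

We leave open whether this can be done in polynomial time, whether the slack $\eta$ can be removed when all inputs share a point, and whether Theorem 4.4 holds with $t=s+O(\Delta)$.

## A Missing Proofs

### A.1 Utility of $\mathsf{BodyAvg}$

Let $\theta$ be a common point of the bodies. Since $\theta\in2\mathbb B$ and $X\in\mathcal C$, we have $|\theta|_X^2\le\Lambda/4$.

Now apply $X^{-1/2}$ to the whole space, so that $X=I$ and $\Sigma_K=S_K$. Define
$$A_K=S_K(I+S_K)^{-1},\qquad B_K=(I+S_K)^{-1},\qquad A=\mathrm E_KA_K,\qquad B=\mathrm E_KB_K .$$
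By Lemma 3.2, $A\succeq I/4$ and $B=I-A\succeq I/3$. Comparing eigenvalues gives $A_K^2\preceq S_K/4$ and $B_K^2\preceq S_K^{-1}$.

The next two claims split a Gaussian vector among the bodies in two different ways.

**Claim A.1 (the noise fits).** $\mathrm E\|Z\|_{M-M}^2\le L^2$.

*Proof.* We have $M-M=\mathrm E_KT_K$, and every vector decomposes as $z=\mathrm E_K[A_KA^{-1}z]$. Let $q_K(z)=\|A_KA^{-1}z\|_{T_K}$.

The covariance of $A_KA^{-1}Z$ is $A_KA^{-2}A_K\preceq4S_K$. By Facts 2.3 and 2.4, $\mathrm E\,q_K(Z)^2\le4$ and $q_K(z)\le2|z|$. In particular,
$$\|z\|_{M-M}\le\max_Kq_K(z)\le2|z| .$$

Let $H=2\big(1+\sqrt{2\ln(3d^2)}\big)$, so that $\Pr[q_K(Z)>H]\le1/(3d^2)$. In the decomposition of $Z$, the terms with $q_K(Z)\le H$ contribute a point of $H(M-M)$. Every other term has length at most $4|Z|$. Hence
$$\|Z\|_{M-M}\le H+8\,\mathrm E_K\big[\,|Z|\cdot\mathbf 1\{q_K(Z)>H\}\big].$$
Since $\mathrm E|Z|^4\le3d^2$, Cauchy–Schwarz shows that the bracket has second moment at most $1$ for each $K$. So $(\mathrm E\|Z\|_{M-M}^2)^{1/2}\le H+8\le L$. ∎

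**Claim A.2 (sublevel sets of $F$ are narrow).** *There is a seminorm $q$ with $\mathrm E\,q(Z)^2\le4$ such that, for all $z,c,c'$,*
$$\langle z,c'-c\rangle\le3\sqrt d\,q(z)\big(F(c)+F(c')\big).$$

*Proof.* Let $z_K=B_KB^{-1}z$. Then $z=\mathrm E_Kz_K$ and $|z_K|\le3|z|$. Write
$$c'-c=\big(\Pi_K(c')-\Pi_K(c)\big)+\big(c'-\Pi_K(c')\big)-\big(c-\Pi_K(c)\big).$$
The first term lies in $T_K$. The other two have lengths at most $\varphi_K(c')$ and $\varphi_K(c)$. Pairing with $z_K$ and averaging gives
$$\langle z,c'-c\rangle\le W(z)+3|z|\big(F(c)+F(c')\big),\qquad W(z):=\mathrm E_K\|z_K\|_{T_K}^* .$$
For $z=Z$, the covariance of $z_K$ is $B_KB^{-2}B_K\preceq9S_K^{-1}$. So $\mathrm E\,W(Z)^2\le(3Ld)^2$, by Facts 2.3 and 2.4 and convexity. Take $q(z)=|z|/\sqrt d+W(z)/(3Ld)$, and use $F\ge\rho=L\sqrt d$. ∎

*Proof of Theorem 3.1 (utility).* By Fact 2.3 and the two claims, with probability at least $1-\beta$,
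$$\sum_{j=1}^{J-1}q(Z_j)\le2J\omega,\qquad|Z_J|\le\omega\sqrt d,\qquad\|Z_{J+1}\|_{M-M}\le L\omega .$$
For the first bound we view the sum as a seminorm of the concatenated vector. Assume all three hold.

We first show that $F$ stays near its minimum. Comparing $c_1$ with $\theta$ in the first minimization gives
$$F(c_1)\le\rho+\frac{|\theta|^2}{2b\sigma_0}\le\rho+\frac1{8b}\le\Big(1+\frac\eta{800}\Big)\rho .$$
For $1\le j<J$, compare $c_{j+1}$ with $c_j$ and substitute $y_j=c_j+\sigma_jZ_j$. By Claim A.2,
$$F(c_{j+1})-F(c_j)\le\frac{\langle Z_j,c_{j+1}-c_j\rangle}b\le e_j\big(F(c_j)+F(c_{j+1})\big),\qquad e_j:=\frac{3\sqrt d\,q(Z_j)}b .$$
Here $\sum_je_j\le0.06\eta$. Therefore
$$F(c_J)\le F(c_1)\prod_j\frac{1+e_j}{1-e_j}\le e^{0.13\eta}\rho\le(1+0.14\eta)\rho .$$
Since $F$ is $1$-Lipschitz, $F(y_J)\le F(c_J)+\sigma_J|Z_J|\le(1+\eta/5)\rho$.

By Jensen's inequality, $\Psi(y_J)\ge\rho/F(y_J)\ge1/(1+\eta/5)>1/2$. So Step 3 computes
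$$c_{J+1}=\mathrm E_K\big[w_K\,\Pi_K(y_J)\big],\qquad w_K=\frac\rho{\varphi_K(y_J)\,\Psi(y_J)},$$
where $\mathrm E_Kw_K=1$ and $0\le w_K\le1+\eta/5$. Each $K-\theta$ contains $0$, so $c_{J+1}-\theta\in(1+\eta/5)(M-\theta)$. As $\theta\in M$, this gives $c_{J+1}\in M+\frac\eta5(M-M)$.

Finally, $\sigma_{J+1}Z_{J+1}\in\frac\eta{40}(M-M)$, so the output lies in $M+\eta(M-M)$. ∎

### A.2 Proving Lemma 4.6

Let $u_*=\eta_0/(10N^2)$. We need to extrapolate polynomials to $0$ using almost no negative weight.

**Claim A.3.** *There are nodes $u_0,\dots,u_N\in[u_*,1/2]$ and real weights $w_0,\dots,w_N$ with $\sum_i|w_i|\le1+\eta_0$, such that $\sum_iw_ig(u_i)=g(0)$ for every polynomial $g$ of degree at most $N$.*

*Proof.* Map $[u_*,1/2]$ affinely onto $[-1,1]$. The image of $0$ has absolute value $(1+2u_*)/(1-2u_*)\le1+5u_*$.

Take as nodes the preimages of the $N+1$ extremal points of the Chebyshev polynomial $T_N$. Let $w_i$ be the Lagrange basis polynomials evaluated at $0$. The $w_i$ alternate in sign, and so do the values $\pm1$ of $T_N$ at its extremal points. Therefore
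$$\sum_i|w_i|\le T_N(1+5u_*)\le\cosh\big(N\sqrt{10u_*}\big)\le e^{\eta_0/2}\le1+\eta_0 .\qquad∎$$

Since $\sum_iw_i=1$, the negative weights have total absolute value at most $\eta_0/2$.

*Proof of Lemma 4.6.* Identify a subsample with its indicator vector, whose coordinates are independent Bernoulli variables. If $\mathcal S$ has a common point, fix one, $x(\mathcal S)$, and let $f(\mathcal S)=(x(\mathcal S),1)\in\mathbb R^{d+1}$. Otherwise let $f(\mathcal S)=0$. Then $|f|\le\sqrt2$, and
$$\mathrm Ef=m\,(\theta,1)$$
for some $m\ge1/2$ and $\theta\in\mathbb B$. We show that this $\theta$ works.

Obtain $\mathcal S'$ from $\mathcal S$ by keeping each coordinate with probability $u$ and resampling it otherwise. Let $f_u(\mathcal S)=\mathrm E[f(\mathcal S')\mid\mathcal S]$. In terms of the orthogonal decomposition of $f$ by degree [OD14, Chapter 8], we have $f_u=\sum_ju^jf^{=j}$ with $f^{=0}=\mathrm Ef$.

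By Claim A.3, all degrees up to $N$ cancel in $E:=\sum_iw_if_{u_i}-\mathrm Ef$. By orthogonality,
$$\mathrm E|E|^2=\sum_{j>N}\Big(\sum_iw_iu_i^j\Big)^2\,\mathrm E|f^{=j}|^2\le2\cdot4^{-N}\le\xi^3/4 .$$
So $|E(\mathcal S)|\le\xi/2$ with probability at least $1-\xi$. Fix such an $\mathcal S$, and let $G\subseteq\mathbb B$ be any convex set containing at least $h$ of its members.

For $u\ge u_*$, the set $\mathcal S'$ retains one of these members except with probability $e^{-u_*h}=\xi/2$. When it does, $f(\mathcal S')$ is either $0$ or $(x,1)$ with $x\in G$. Hence $f_{u_i}(\mathcal S)$ is within $\xi/\sqrt2$ of $m_i(x_i,1)$, for some $m_i\in[0,1]$ and $x_i\in G$. Collecting the positive and negative weights separately,
$$m(\theta,1)=m_+(x_+,1)-m_-(x_-,1)+(e_1,e_2),$$
where $x_\pm\in G$, $0\le m_-\le\eta_0/2$, and $|(e_1,e_2)|\le\xi/2+\sqrt2\,\xi\le2\xi$.

The last coordinate gives $m_+=m+m_--e_2$. Substituting,
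$$\theta=x_++\frac{m_-}m(x_+-x_-)+\frac{e_1-e_2x_+}m .$$
Here $m_-/m\le\eta_0$, and the last term has length at most $4\sqrt2\,\xi\le a$. Thus $\theta\in G^{\eta_0,a}$. ∎

### A.3 Proving Theorem 6.1

Rescale so that the ambient ball has radius $104\sqrt d$. Let $g=\lfloor\ln(1/\delta)/(4\varepsilon)\rfloor\ge1$ and $m=\lceil t/g\rceil$. If $m>d$ the bound is immediate, so assume $m\le d$.

Draw $\theta\sim\mathcal N(0,50^2I)$, and let $x_i=\theta+Z_i$ for $i\in[m]$. The $i$-th record is the ball of radius $2\sqrt d$ around $x_i$, replaced by $\{0\}$ if it leaves the ambient ball. Repeat each record at most $g$ times to obtain $t$ members. Let $y$ be the output, projected onto the ball of radius $R=100\sqrt d$ around the origin.

*Accuracy forces correlation.* Except with probability $(d+1)e^{-d/2}$, we have $|\theta|\le R$ and $|Z_i|\le2\sqrt d$ for all $i$. Then all members contain $\theta$ and lie within $4\sqrt d$ of it, so a safe output gives $|y-\theta|\le13\sqrt d$. Therefore
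$$\mathrm E|y-\theta|^2\le169d+0.01(2R)^2+o(d)\le625d .$$
By Cauchy–Schwarz, $\mathrm E\langle y,\theta\rangle\ge2500d-1250d=1250d$.

Given $x_1,\dots,x_m$, the gradient of the log posterior density of $\theta$ is $\sum_iZ_i-\theta/50^2$. It has conditional mean zero, and $y$ is conditionally independent of it. Hence
$$\sum_i\mathrm E\langle y,Z_i\rangle=\mathrm E\langle y,\theta\rangle/50^2\ge d/2 .$$

*Privacy limits correlation.* After all copies of the $i$-th record are deleted, the output is independent of $Z_i$. Let $u=R\sqrt{2\ln(1/\delta)}$. Group privacy and the Gaussian tail bound give
$$\Pr[\langle y,Z_i\rangle>u]\le e^{g\varepsilon}(\delta+g\delta)\le(1+g)\delta^{3/4}\le\delta^{1/2},$$
where the last step uses $\delta\le(\varepsilon/d)^8$. By Cauchy–Schwarz, $\mathrm E\langle y,Z_i\rangle\le u+R\sqrt d\,\delta^{1/4}\le2u$.

Combining the two bounds, $m\ge d/(4u)\ge\sqrt{d/\ln(1/\delta)}/600$. This is at least $2$ when $c$ is small enough. Therefore
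$$t>g(m-1)\ge gm/2=\Omega\big(\sqrt{d\ln(1/\delta)}/\varepsilon\big).\qquad∎$$
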